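# Partially Coordinated Sampling: Nearly Instance-Optimal Sketches for Expression Cardinalities over Many Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each of $J$ sites reads an insert-only stream, in which elements may repeat, and keeps a small sketch. How accurately can the cardinality of a set expression be estimated from the sketches? We answer this question in the neighborhood of a given input, for all sketches and any number of streams, up to a polylogarithmic factor in memory.

Weight each stream by its memory per distinct element. Match elements inside the expression to elements outside it so as to maximize the sum $\Lambda$ of their reciprocal weighted Hamming distances. Under size conditions, chiefly that memory is small relative to the streams, every scheme has mean square error at least an absolute constant times a truncated form of $\Lambda$ on some nearby input.

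One sketch, which samples by the product of a shared hash and a site-specific hash, attains this bound. It assumes ideal hash functions, uses $O(\log^2U\log 2J)$ times the memory on a universe of size $U$, and is decoded by an estimator tuned to the neighborhood. An untuned polynomial-time estimator also attains the bound once the memory passes a threshold that depends only on the proportions of the Venn diagram and of the allocation. On an explicit family of inputs, it beats every estimator based on coordinated and independent samples by a factor $J/\mathrm{polylog}\,J$.

## 1. INTRODUCTION

A flow crossing a backbone network is seen by every router on its route, usually many times. Let $\mathcal T_j$ be the set of flow identifiers seen at router $j$, for $1\le j\le J$. Many questions about the traffic ask for the size of a set $\mathcal S$ built from the $\mathcal T_j$ by unions, intersections and differences. Each router can keep only a small sketch, and the expression may be chosen afterwards.

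Chen, Cao and Bu [2] treated this as a problem of statistical efficiency. From continuous Flajolet-Martin (FM) sketches with $m$ buckets, their proportional-union estimator has mean square error about $|\mathcal S|N/m$, where $N$ is the size of the union. For two streams they compared it with the Cramér-Rao bound of the sketch. They left the efficiency question open for more streams, where the likelihood becomes unmanageable.

Later work refined the two-stream estimators [6, 8, 18]. For many streams, coordinated bottom-$m$ samples and theta sketches give error about $|\mathcal S|\max_j|\mathcal T_j|/m$ [4, 7]. All of these methods use the same hash function at every site.

The available lower bounds are of two kinds. Cramér-Rao bounds [2, 6, 8] depend on the actual input, but they apply to one sketch, or to a restricted class of single-stream sketches [15]. Communication bounds [10, 14] apply to every sketch, but they describe the worst input with given set sizes. Neither kind says how well the best sketch can do on the input at hand. In particular, neither says how much is gained when an element is seen at many sites.

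We prove a lower bound that applies to every sketch and depends on the whole Venn diagram. We also give a sketch that meets it. For many streams, that sketch has to depart from full coordination.

### 1.1 Our Contributions

Suppose that site $j$ has $B_j$ bits and sees $n_j$ distinct elements. Let the distance $d(e,e')$ between two elements be the sum of $B_j/n_j$ over the streams that contain exactly one of them. Define

$$\Lambda=\max\sum_{(e,e')}\frac1{d(e,e')},$$

where the maximum is over matchings of elements $e\in\mathcal S$ to elements $e'\notin\mathcal S$. Section 2.2 defines a truncated version $\sigma^2\le\Lambda$, which equals $\Lambda$ once the budgets are large enough.

1. **A lower bound for all sketches (Theorem 3).** Assume the size conditions (C1)–(C3) of Section 4. Then every scheme has mean square error at least $10^{-4}\sigma^2$ on some input near the given one. This holds even if the scheme was designed for that expression and that Venn diagram. The constant does not depend on $J$.

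2. **One sketch that meets it (Theorems 1 and 2).** Our sketch depends on neither the expression nor the diagram, and site $j$ uses $O(B_j\log^2U\log 2J)$ bits. Under the same conditions, an estimator tuned to the neighborhood has mean square error at most $16\sigma^2$ throughout it. An untuned polynomial-time estimator has error at most $8\Lambda+1$ plus a remainder that decreases quadratically in the budgets.

3. **A polynomial separation (Theorem 4).** On an explicit family, the untuned estimator beats coordinated and independent sampling by a factor $\Omega(J/\log^3J)$. The competitor may use both kinds of sample and any estimator, and is charged one bit per sampled element.

As in [2, 7], hash functions are ideal and are not charged to memory. The lower bound uses streams in which an element may appear twice. Some repetition is necessary, since otherwise a counter gives $|\mathcal T_1|$ exactly.

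### 1.2 Paper Outline

Section 2 sets up the model and the matching functional. Section 3 presents the sketch and its estimators. Section 4 proves the lower bound. Section 5 makes comparisons with existing methods, and Section 6 concludes. The remaining proofs are in the appendix.

### 1.3 Notations

Elements come from $[U]=\{1,\dots,U\}$. The *pattern* of an element is $A(e)=\{j:e\in\mathcal T_j\}$, and $e$ is *absent* if $A(e)=\emptyset$. The *Venn diagram* $\lambda$ records the number $\lambda_A$ of elements with each nonempty pattern $A$. Patterns with $\lambda_A>0$ are *atoms*, and $a$ is their number.

An expression is a function $f:2^{[J]}\to\{0,1\}$ with $f(\emptyset)=0$, and $\mathcal S=\{e:f(A(e))=1\}$. We write $\triangle$ for symmetric difference. For distributions on a finite set, $h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$.

## 2. PRELIMINARIES

### 2.1 Sketching Schemes and Local Risk

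A *scheme with budgets* $B_1,\dots,B_J\ge1$ keeps a $B_j$-bit state at site $j$. When an element arrives, the new state may depend on the old state, the element, a random string shared by all sites, and fresh coins. The estimator sees the final states and the shared string. Computation is unrestricted.

Fix a reference diagram $\lambda$ and a radius $0<\rho\le1$. An input with diagram $\lambda'$ is *$\rho$-close* to $\lambda$ if

$$|\lambda'_A-\lambda_A|\le\rho\lambda_A\quad\text{for all }A\ne\emptyset.$$

The identities, order and multiplicities of its elements are arbitrary. The *local risk* of a scheme at radius $\rho$ is the supremum of its mean square error over these inputs.

The symbols $n_j$, $N$, $|\mathcal S|$ and $a$ refer to $\lambda$, and primed symbols refer to the actual input. We assume throughout that $n_j\ge1$, $|\mathcal S|\ge1$ and $U\ge2N$.

We use the Bayesian Cramér-Rao inequality of van Trees [11]. Let $\theta$ have density $2\cos^2(\pi\theta)$ on $[-\frac12,\frac12]$, and let the observation have Fisher information at most $I_0$ for every $\theta$. Then every estimator satisfies

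$$\mathrm E(\widehat\theta-\theta)^2\ge\frac1{I_0+4\pi^2}\ge\frac1{I_0+40}.\tag{1}$$

Our models are finite and polynomial in $\theta$ after conditioning on randomness that does not depend on $\theta$, so the regularity conditions hold.

### 2.2 The Matching Functional

Put

$$r_j=B_j/n_j,\qquad r_*=\min_jr_j,\qquad d(A,A')=\sum_{j\in A\triangle A'}r_j.$$

Take any input with diagram $\lambda$. A *matching* is a set of disjoint pairs $p=(e,e')$ with $e\in\mathcal S$ and $e'\in[U]\setminus\mathcal S$, where $e'$ may be absent. Write $d_p=d(A(e),A(e'))$. For $0<z\le\infty$, let

$$\Lambda(z)=\max_{\text{matchings}}\sum_p\min(z,1/d_p),\qquad\Lambda=\Lambda(\infty).$$

Let $\sigma$ be the positive solution of

$$\sigma^2=\Lambda(\rho\sigma).\tag{2}$$

It exists and is unique, because $\Lambda(z)/z^2$ decreases strictly and continuously from $\infty$ to $0$. Since $d_p\ge r_*$, we have $\sigma^2=\Lambda$ whenever $\Lambda\ge(\rho r_*)^{-2}$.

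The lower bound will use an optimal matching. The upper bounds will use its dual.

**Lemma 1.** *For each $z$ there are potentials $y_A\ge0$, indexed by the atoms and $\emptyset$, such that $y_\emptyset=0$, $\sum_A\lambda_Ay_A=\Lambda(z)$, and*

$$y_A+y_{A'}\ge\min(z,1/d(A,A'))\quad\text{whenever }f(A)\ne f(A').$$

*Proof.* There are at least $|\mathcal S|$ absent elements, so adding one more does not change $\Lambda(z)$. By Egerváry's theorem, the maximum weight of a bipartite matching equals the minimum total of nonnegative vertex potentials that cover every edge weight. Averaging over permutations within each pattern gives an optimal cover that depends only on patterns. An optimal matching misses some absent element, so complementary slackness gives $y_\emptyset=0$. □

### 2.3 Continuous Flajolet-Martin Sketches

We use FM sketches [2, 9] only to set sampling rates. Take $m_0$ independent hash functions with unit exponential values. Let $Y_j[k]$ be the minimum of the $k$th function over $\mathcal T_j$, and let $\overline Y_j$ be the average of these minima. For an empty stream, $\overline Y_j=\infty$.

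The value $\overline Y_j$ never increases as the stream is read. If the stream has $n\ge1$ distinct elements, then $n\overline Y_j$ is a mean of $m_0$ unit exponentials. Chernoff's bound gives

$$P\left(n\overline Y_j\notin[\tfrac12,2]\right)\le2\exp(-m_0/6).\tag{3}$$

## 3. PARTIALLY COORDINATED SAMPLING

Under full coordination, an element is examined at all sites or at none. This wastes memory when a few sites are enough to tell whether it belongs to $\mathcal S$. Under independent sampling, an element is rarely examined at more than one site. Our sketch covers every intermediate degree of coordination at once, at a cost logarithmic in $J$.

### 3.1 The Sketch and Its Memory Requirement

Let $u(e)$, $u'(e)$ and $V_j(e)$ be uniform on $(0,1)$, independent of each other and of the FM hashes. Put

$$v_j(e)=\max(V_j(e),1/J),\qquad\kappa=2\ln U+6,$$
$$m_j=4\kappa B_j,\qquad m_0=\lceil6\ln(3JU^3)\rceil.$$

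**Algorithm 1** Partially coordinated sketch at site $j$

1. Maintain the FM sketch and the threshold $\tau_j=m_j\overline Y_j$.
2. Maintain the *main sample* $\{e\in\mathcal T_j:u(e)v_j(e)\le\tau_j\}$.
3. Maintain the *pilot sample* $\{e\in\mathcal T_j:u'(e)\le\tau_j\}$.
4. If the two sample sizes ever total more than $12m_j(2+\ln J)+m_0$, stop and report overflow.

Since $\tau_j$ never increases, the samples are maintained by inserting qualifying arrivals and discarding elements that no longer qualify. Each FM register is stored as the identifier of its minimizer. The memory at site $j$ is therefore $O(B_j\log^2U\log 2J)$ bits.

**Lemma 2.** *On any input that is 1-close to $\lambda$, with probability at least $1-U^{-2}$, no site overflows and the final thresholds satisfy*

$$\tau_j\ge\kappa r_j\quad\text{for all }j.\tag{4}$$

*Proof.* Each stream passes through at most $U$ different nonempty sets. Consider one of size $n$, and condition on $n\overline Y_j\in[\frac12,2]$. Since $\mathrm E(1/v_j(e))=1+\ln J$, the total sample size is a sum of independent indicators with mean at most $2m_j(2+\ln J)$.

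Such a sum reaches a value $x$ of at least six times its mean with probability at most $2^{-x}$. So overflow has conditional probability at most $2^{-m_0}$. By (3), the total failure probability is at most $3JU\exp(-m_0/6)\le U^{-2}$. When there is no failure, $\tau_j\ge m_j/(2n'_j)\ge m_j/(4n_j)=\kappa r_j$. □

All our estimates are clipped to $[0,U]$, and the estimate is $0$ after an overflow. By Lemma 2, we may analyze the algorithm without step 4, conditionally on thresholds that satisfy (4), and then add $1$ to the mean square error. We do so for the rest of this section.

### 3.2 Estimation from Partial Patterns

For a level $0<s\le1$, define the set of sites at which $e$ is *visible*:

$$O_s(e)=\{j:s\,v_j(e)\le\tau_j\}.$$

If $s\ge u(e)$, the main samples reveal $A(e)\cap O_s(e)$. The set $O_s(e)$ grows as $s$ decreases, and it equals $[J]$ for $s\le\tau_*=\min(1,\tau_1,\dots,\tau_J)$.

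A *predictor* assigns a value $g(O,P)\in[0,1]$ to each pair $P\subseteq O\subseteq[J]$, subject to $g(O,\emptyset)=0$ and $g([J],P)=f(P)$. Given a predictor, put

$$G_e(s)=g\big(O_s(e),A(e)\cap O_s(e)\big),\qquad F_e=\frac{G_e(u(e))}{u(e)}-\int_{u(e)}^1G_e(s)\frac{ds}{s^2}.\tag{5}$$

Only levels $s\ge u(e)$ occur in (5), and $F_e=0$ if $e$ is in no main sample. Hence $\sum_eF_e$ can be computed from the sketches.

The device in (5) is known. It is augmented inverse probability weighting for nested observations [16], written in the form of Cohen's L\* estimator [3].

**Lemma 3.** *Let $G(s)=\sum_kc_k\mathbf 1[s\le t_k]$ be a finite sum with $0<t_k\le1$. Define $F$ from $G$ and a uniform $u$ as in (5). Then*

$$\mathrm E F=G(0+),\qquad\mathrm{var}\,F=\int_0^1\big(G(0+)-G(s)\big)^2\frac{ds}{s^2}.$$

*Proof.* Direct integration gives $F=\sum_kc_k\mathbf 1[u\le t_k]/t_k$, which has mean $\sum_kc_k=G(0+)$. The covariance of $\mathbf 1[u\le t]/t$ and $\mathbf 1[u\le t']/t'$ is

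$$\frac1{\max(t,t')}-1=\int_0^1\mathbf 1[s>t]\,\mathbf 1[s>t']\frac{ds}{s^2}.$$

The variance formula follows by bilinearity. □

The variance is thus governed by how well membership in $\mathcal S$ can be predicted at each level. The next lemma bounds the prediction error by the dual of the matching problem.

Fix $z$ and the potentials of Lemma 1. Among the atoms and $\emptyset$, let $A^*$ be a pattern of least potential with $A^*\cap O=P$. Break ties by a fixed rule that prefers $\emptyset$. Set $g^*(O,P)=f(A^*)$, or $f(P)$ if there is no such pattern. This is a predictor.

**Lemma 4.** *Assume (4) and use the predictor $g^*$. If the pattern of $e$ is an atom $A$, then for every level $s\ge2/z$,*

$$P\big(G_e(s)\ne f(A)\big)\le\min\big(1,(y_As)^2\big).$$

*Proof.* We may assume $y_As<1$, so that $2y_A<z$. An error requires a pattern $A'$ with $f(A')\ne f(A)$ and $y_{A'}\le y_A$ that agrees with $A$ on $O_s(e)$. By Lemma 1, $\min(z,1/d(A,A'))\le2y_A$. Hence $y_A>0$ and $d(A,A')\ge1/(2y_A)$.

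The events $j\notin O_s(e)$ are independent, and the $j$th has probability at most $\exp(1/J-\tau_j/s)$. So a given $A'$ agrees with $A$ on $O_s(e)$ with probability at most $\exp(1-\kappa d(A,A')/s)$.

Put $x=1/(y_As)>1$. There are at most $U$ choices of $A'$, so the error probability is at most

$$U\exp(1-x\ln U-3x)\le\exp(-2x)\le x^{-2}.\qquad\square$$

We will combine this with the identity

$$\int_0^\infty\min\big(1,(ys)^2\big)\frac{ds}{s^2}=2y.\tag{6}$$

### 3.3 Two Estimators

The first estimator learns its predictor from the data. Call an element of the union a *pilot element* if $u'(e)\le\tau_*$. The pilot samples reveal the full pattern of each such element.

For $P\ne\emptyset$ and $O\ne[J]$, consider the pilot elements with $A(e)\cap O=P$. Let $\widehat g(O,P)$ be the proportion of them that satisfy the expression, or $0$ if there are none. The remaining values are fixed by the definition of a predictor.

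The *untuned estimator* is $\sum_eF_e$ with predictor $\widehat g$. Each $G_e$ has at most $J$ jumps. The running time is therefore polynomial in $J$, the sample sizes and the length of the expression. The estimator does not use $\lambda$ and computes no matching.

**Theorem 1.** *For every expression and every reference diagram, the local risk of the untuned estimator at any radius $\rho\le1$ is at most*

$$8\Lambda+\min\left(\frac{2|\mathcal S|}{r_*},\frac a{r_*^2}\right)+1.$$

An estimator that knows the reference diagram can dispense with the remainder term and replace $\Lambda$ by $\sigma^2$.

**Theorem 2.** *Suppose $\rho\sigma\ge2$. There is an estimator based on Algorithm 1, depending on $\lambda$ and $\rho$, whose local risk at radius $\rho$ is at most $16\sigma^2$.*

Both proofs are in the appendix.

## 4. EFFICIENCY OF PARTIALLY COORDINATED SAMPLING

The lower bound needs three size conditions.

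- **(C1)** $\sum_{j\in A}B_j/n_j\le10^{-6}$ for every atom $A$.
- **(C2)** $|\mathcal S|\ge10^6\rho^{-2}$.
- **(C3)** Either $\rho=1$, or $\lambda_A\ge64\rho^{-2}\ln N$ for every atom $A$.

Condition (C1) says that each element's share of the memory is a small fraction of a bit. Under (C1), matching $\mathcal S$ to absent elements gives $\sigma^2\ge|\mathcal S|\min(\rho\sigma,10^6)$. Together with (C2), this implies

$$\rho\sigma\ge10^6.\tag{7}$$

**Theorem 3.** *Assume (C1)–(C3). Every scheme with budgets $B_1,\dots,B_J$ has local risk at least $10^{-4}\sigma^2$ at radius $\rho$. This remains true for inputs in which no element appears more than twice in any stream.*

### 4.1 The Hard Inputs

Take an input with diagram $\lambda$, and call its $U$ elements *slots*. Fix a matching $\mathcal P$ that attains $\Lambda(\rho\sigma)$. For $p\in\mathcal P$, let $A_p$ and $A'_p$ be its two patterns, with $f(A_p)=1$. Put

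$$w_p=\min(\rho\sigma,1/d_p),\qquad\alpha_p=w_p/\sigma.$$

By (2), $\sum_pw_p=\sigma^2$. Therefore

$$\alpha_p\le\rho,\qquad\sum_p\alpha_p=\sigma,\qquad\sum_p\alpha_p^2d_p\le1.\tag{8}$$

For $|\theta|\le\frac12$ we build a random input. Assign identifiers to the slots by a uniformly random permutation of $[U]$. Make each pair *active* independently with probability $\frac12$. Slots outside the active pairs are *passive* and keep their patterns.

Each slot $i$ of an active pair $p$ independently draws a uniform $X_i\in\mathbb Z_3$ and an independent sign $\varepsilon_i$ with mean $\theta\alpha_p$. Put $Z_i=X_i+\varepsilon_i\pmod3$. The labels $X_i$ and $Z_i$ select an *early set* and a *late set* of streams:

| Label | 0 | 1 | 2 |
|---|---|---|---|
| Early set, from $X_i$ | $\emptyset$ | $A'_p\setminus A_p$ | $A_p\setminus A'_p$ |
| Late set, from $Z_i$ | $A_p\cap A'_p$ | $A_p$ | $A'_p$ |

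The new pattern of the slot is the union of the two sets. It is $A_p$ when $(X_i,Z_i)$ is $(0,1)$, $(2,0)$ or $(2,1)$. It is $A'_p$ when $(X_i,Z_i)$ is $(1,2)$, $(0,2)$ or $(1,0)$. So no new pattern is created, and

$$P(\text{slot }i\text{ has pattern }A_p)=\tfrac12+\tfrac16\theta\alpha_p.\tag{9}$$

On the other hand, each of $X_i$ and $Z_i$ is uniform for every $\theta$.

Stream $j$ has two parts, each listed in increasing order of identifier.

- The *early part* contains the active slots whose early set includes $j$. It also contains each passive slot of $\mathcal T_j$ with probability $\frac12$, independently over slots and streams.
- The *late part* contains the active slots whose late set includes $j$, and all passive slots of $\mathcal T_j$.

Let $M=(M_1,\dots,M_J)$ be the states after the early parts. Let $D$ consist of the shared random string, the identifiers and the set of active pairs. The late parts are determined by $(D,Z)$. The final estimate is therefore a randomized function of $(D,M,Z)$ that does not depend on $\theta$.

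### 4.2 Sensitivity and Fisher Information

For fixed $D$, let $W(\cdot\mid X)$ be the law of $M$ given $X$. Write $X_{-i}$ for the labels other than $X_i$, and define the sensitivity

$$\eta_i=\mathrm E_{X_{-i}}\max_{x,x'}h^2\big(W(\cdot\mid x,X_{-i}),W(\cdot\mid x',X_{-i})\big).$$

A site cannot tell active slots from the passive slots that surround them in the early part. This makes $\eta_i$ small. The argument is an application of the direct-sum method of Bar-Yossef et al. [1].

**Lemma 5.** *If $i$ is a slot of the pair $p$, then $\mathrm E(\eta_i\mid p\text{ is active})\le8d_p$.*

Small sensitivities do not by themselves bound the Fisher information, because the effects of different slots could reinforce each other. The next lemma rules this out.

Related bounds underlie the Gap-Hamming lower bounds for distinct counting, and Hadar et al. [13] proved one for correlated binary and Gaussian pairs. Their proof reduces to independent inputs. Here the outcomes $X_i=Z_i$ must have probability zero, since they could create patterns that do not occur in $\lambda$. We use instead the fact that the six permitted outcomes form a cycle.

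**Lemma 6.** *Let $X_1,\dots,X_K$ be uniform on $\mathbb Z_3$, and let $\varepsilon_1,\dots,\varepsilon_K$ be signs with means $\theta\alpha_i$, where $0\le\alpha_i\le1$. Suppose all these variables are independent, and put $Z_i=X_i+\varepsilon_i$. Let $M$ be drawn from a channel $W(\cdot\mid X)$ with finite range that depends on neither $\theta$ nor the signs. For $|\theta|\le\frac12$, the Fisher information of $(M,Z)$ about $\theta$ is at most $22\sum_i\alpha_i^2\eta_i$.*

Both lemmas are proved in the appendix.

### 4.3 Proof of Theorem 3

The law of $D$ does not depend on $\theta$. Each pair is active with probability $\frac12$ and then contributes two slots. By Lemmas 5 and 6 and (8), the Fisher information of $(D,M,Z)$ is at most

$$22\sum_p\alpha_p^2\cdot8d_p\le176.$$

For an active pair, let $\zeta_p$ be the number of its slots with pattern $A_p$, minus one. For any other pair, let $\zeta_p=0$. Then $|\mathcal S'|=|\mathcal S|+\sum_p\zeta_p$. Given $\theta$, the $\zeta_p$ are independent and lie in $[-1,1]$. By (9), $\mathrm E\zeta_p=\theta\alpha_p/6$, and clearly $\mathrm E\zeta_p^2\le\frac12$.

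By (C1), $d_p\le2\cdot10^{-6}$. With (7) this gives $w_p\ge5\cdot10^5$, so $|\mathcal P|\le2\cdot10^{-6}\sigma^2$. Hence

$$\mathrm E\left(|\mathcal S'|-|\mathcal S|-\theta\sigma/6\right)^2\le10^{-6}\sigma^2.$$

Let $\widehat S$ be the scheme's estimate clipped to $[0,2N]$. Clipping cannot increase the error on these inputs. Draw $\theta$ from the prior in (1), and apply (1) to $\widehat\theta=6(\widehat S-|\mathcal S|)/\sigma$. The triangle inequality in $L^2$ gives

$$\sqrt{\mathrm E(\widehat S-|\mathcal S'|)^2}\ge\frac\sigma{6\sqrt{216}}-\frac\sigma{1000}>0.0103\,\sigma.\tag{10}$$

It remains to check closeness. For an atom $A$, the difference $\lambda'_A-\lambda_A$ is a sum of at most $\lambda_A$ independent terms $\pm\zeta_p$. Each has mean at most $\rho/12$ in absolute value. If $\rho=1$, the input is always $\rho$-close.

If $\rho<1$, Hoeffding's inequality and (C3) show that a given atom violates closeness with probability at most $2\exp(-\rho^2\lambda_A/8)\le2N^{-8}$. There are at most $N$ atoms. Inputs that are not $\rho$-close therefore contribute at most $8N^{-5}$ to the mean square error.

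By (7) and (10), some $\rho$-close input has mean square error at least $10^{-4}\sigma^2$. □

Theorems 2 and 3 determine the local risk under (C1)–(C3), up to an absolute constant in error and a polylogarithmic factor in memory. Combining Theorems 1 and 3 gives the same conclusion for the untuned estimator.

**Corollary 1.** *Assume (C1)–(C3) and $\Lambda r_*^2\ge\max(a,\rho^{-2})$. Every scheme with budgets $B_j$ has local risk at least $10^{-4}\Lambda$. The untuned estimator, with $O(B_j\log^2U\log 2J)$ bits at site $j$, has local risk at most $10\Lambda$.*

The quantity $\Lambda r_*^2$ is unchanged when all atoms are enlarged by a common factor, and it grows linearly when all budgets are. So the budgets needed for the extra hypothesis do not grow with the volume of data.

## 5. COMPARISONS WITH EXISTING METHODS

In this section all budgets equal $B$, and $n_{\max}=\max_jn_j$.

### 5.1 Evaluating the Bound

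We always have $\Lambda\le|\mathcal S|n_{\max}/B$. So Theorem 1 is never worse than the bounds of [2, 4, 7] quoted in the introduction, apart from constants, the additive $1$ and the memory overhead.

The functional can be much smaller for two reasons. The first is unequal stream sizes. For $\mathcal S=\mathcal T_1\cap\mathcal T_2$ with $n_1\le n_2$, it is best to match into $\mathcal T_1\setminus\mathcal T_2$ for as long as possible. Up to a constant factor,

$$\Lambda\asymp\frac{n_1|\mathcal S|+n_2\min(|\mathcal S|,|\mathcal T_1\setminus\mathcal T_2|)}B.$$

Two-stream likelihood methods already exploit this effect.

The second reason appears only with many streams. If every element of $\mathcal S$ differs from every element outside $\mathcal S$ in at least $\ell$ streams, then

$$\Lambda\le\frac{|\mathcal S|n_{\max}}{\ell B}.\tag{11}$$

In a network, this happens when the routes counted by the query have at least $\ell$ routers and differ from all other routes in at least $\ell$ routers. We show next that the usual samples can miss the factor $\ell$ entirely.

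### 5.2 Coordinated and Independent Sampling

Let $J=2^k\ge2$, and index the streams by $x\in\mathbb F_2^k$. Let the atoms be the supports of the $2J-1$ nonzero affine functions, with $t$ elements each. Every stream has $n=Jt$ elements, and any two streams share half of their elements. Take $\mathcal S=\mathcal T_x\triangle\mathcal T_{x'}$ for any $x\ne x'$, so that $|\mathcal S|=n$.

A sample of rate $q$ keeps the elements whose uniform hash is at most $q$. It is *coordinated* if all sites share the hash, and *independent* if each site has its own.

**Theorem 4.** *For this diagram, let $\rho=1$, $U\ge4n$, $J^2\le B\le n$, $m\ge1$ and $t\ge10^4Jm$.*

*(i) The untuned estimator has local risk at most $19n^2/(JB)$.*

*(ii) Every estimator that sees the hash functions, together with a coordinated sample and an independent sample of rate $m/n$ from each stream, has local risk at least $n^2/(60m)$.*

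The proof is in the appendix. For large $J$, take $B=J^2$, $t=J^4$ and $U=4n$. Let $m=O(B\log^3J)$ be the number of bits that Algorithm 1 uses per site. The two risks then differ by a factor $\Omega(J/\log^3J)$.

### 5.3 Performance Comparison

| Method | Hash at site $j$ | Size per site | Mean square error |
|---|---|---|---|
| Proportional union [2] | shared | $m$ buckets | about $\lvert\mathcal S\rvert N/m$ |
| Bottom-$m$, theta [4, 7] | shared | $m$ samples | about $\lvert\mathcal S\rvert n_{\max}/m$ |
| Algorithm 1, untuned | shared × own | $O(B\log^2U\log 2J)$ bits | at most $10\Lambda$ |
| Any scheme | any | $B$ bits | at least $10^{-4}\Lambda$ |

Table 1: Size and accuracy. The last two rows are local risks under the hypotheses of Corollary 1.

Three earlier ideas are close to our design. Cohen and Kaplan [5] observed that coordination helps some queries and hurts others. The cSamp system [17] gives the routers on a known path disjoint hash ranges, so that they do not record the same flows. Algorithm 1 obtains a saving of this kind without knowing the paths or the query. Finally, Gottlieb, Kontorovich and Krauthgamer [12] use vertex covers of close, oppositely labeled pairs in nearest-neighbor classification, much as Lemma 4 uses potentials.

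## 6. CONCLUSION

Under (C1)–(C3), the local risk of estimating a stream expression cardinality is given by a weighted matching problem, up to absolute constants and a polylogarithmic factor in memory. An optimal matching yields inputs that are hard for every sketch. Its dual yields an estimator for a single sketch that serves all expressions, all Venn diagrams and any number of streams.

The results are theoretical, and we have not optimized the constants. We do not know how much of the memory overhead is necessary. We also do not know the best remainder term for an untuned estimator, which matters when the number of atoms is large compared with the budgets.

## 7. APPENDIX

### 7.1 Proof of Theorem 1

Fix a 1-close input and thresholds that satisfy (4). For a predictor $g$ and a set $O$, put

$$R_g(O)=\sum_e\big(f(A(e))-g(O,A(e)\cap O)\big)^2.$$

Given the pilot elements, the $F_e$ are independent, and Lemma 3 gives $\mathrm EF_e=f(A(e))$. The sets $O_s(e)$ have the same law for all $e$ and are independent of the pilot. Let $O_s$ be a set with this law, also independent of the pilot. By Lemma 3, the mean square error is

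$$\int_{\tau_*}^1\mathrm E\,R_{\widehat g}(O_s)\frac{ds}{s^2}.\tag{12}$$

This vanishes if $\tau_*=1$. Otherwise $\tau_*\ge r_*$ by (4).

We compare $\widehat g$ with the predictor $g^*$ for $z=\infty$. Fix $O\ne[J]$, and divide the union into the classes $C_P=\{e:A(e)\cap O=P\}$. At most $a$ of them are nonempty. On $C_\emptyset$ the two predictors agree.

Consider a nonempty class with $P\ne\emptyset$, and let $q$ be the proportion of it that lies in $\mathcal S'$. Any constant prediction, including that of $g^*$, has total squared error at least $|C_P|q(1-q)$ on the class.

Given that the class contains $c\ge1$ pilot elements, $\widehat g(O,P)$ has mean $q$ and variance at most $q(1-q)$. Its expected error on the class is then at most $2|C_P|q(1-q)$.

The event that the class contains no pilot element contributes

$$|C_P\cap\mathcal S'|\,(1-\tau_*)^{|C_P|}\le\min\big(|C_P\cap\mathcal S'|,1/\tau_*\big).$$

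Summing over the classes gives

$$\mathrm E\,R_{\widehat g}(O)\le2R_{g^*}(O)+\min(2|\mathcal S|,a/\tau_*).$$

This also holds for $O=[J]$, where the left side is zero. Substitute it into (12). By Lemma 4 and (6), the first term contributes at most $4\sum_A\lambda'_Ay_A\le8\Lambda$. The second contributes at most $\min(2|\mathcal S|/r_*,a/r_*^2)$. Lemma 2 adds at most $1$. □

### 7.2 Proof of Theorem 2

Use the predictor $g^*$ for $z=\rho\sigma$, so that $\sum_A\lambda_Ay_A=\sigma^2$. Put $s_0=2/z\le1$. Define $F_e$ by (5), with $G_e(s)$ replaced by $G_e(\max(s,s_0))$.

Fix thresholds that satisfy (4). By Lemma 3, an element with pattern $A$ has $\mathrm EF_e=f(A)+\beta_A$, where

$$\beta_A=\mathrm E\,G_e(s_0)-f(A).$$

The number $\beta_A$ can be computed from $\lambda$ and the thresholds. Lemma 4 gives $|\beta_A|=P(G_e(s_0)\ne f(A))\le y_As_0$. The estimator is

$$\sum_eF_e-\sum_A\lambda_A\beta_A.$$

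On a $\rho$-close input its bias is $\sum_A(\lambda'_A-\lambda_A)\beta_A$. This is at most $\rho s_0\sigma^2=2\sigma$ in absolute value.

For the variance, condition on the $v_j(e)$ and apply Lemma 3. Since $G_e$ takes values in $\{0,1\}$,

$$\mathrm{var}\,F_e=\int_{s_0}^1P\big(G_e(s)\ne G_e(s_0)\big)\frac{ds}{s^2}+\mathrm{var}\,G_e(s_0).$$

If $G_e(s)\ne G_e(s_0)$, one of them differs from $f(A)$. By Lemma 4 and (6),

$$\mathrm{var}\,F_e\le2y_A+y_A+y_As_0\le4y_A.$$

The $F_e$ are independent and $\lambda'_A\le2\lambda_A$, so the total variance is at most $8\sigma^2$. With Lemma 2, the mean square error is at most $12\sigma^2+1\le16\sigma^2$. □

### 7.3 Proof of Lemma 5

Given $D$ and $X$, the states $M_j$ are independent. The law of $M_j$ depends on $X_i$ only through whether $i$ is in the early part of stream $j$. Call the two possible laws $W_j^0$ and $W_j^1$. Early sets are contained in $A_p\triangle A'_p$, and $h^2$ is subadditive over products. Hence

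$$\eta_i\le\sum_{j\in A_p\triangle A'_p}\mathrm E_{X_{-i}}h^2(W_j^0,W_j^1).$$

Fix such a $j$. Let $\nu$ be the number of passive slots of $\mathcal T_j$, and let $Q$ be the set of $\nu+1$ identifiers given to these slots and to $i$. Condition on the shared string, the active pairs, $X_{-i}$, the identifiers of the other active slots, and $Q$. The identifier of $i$ is then uniform on $Q$.

Consider the experiment in which each $q\in Q$ is put into the early part according to an independent fair bit $\xi_q$, while the other active slots are treated as before. If $i$ has identifier $q$, then $W_j^b$ is the law of $M_j$ given $\xi_q=b$ in this experiment. Measuring mutual information in bits, independence gives

$$\sum_{q\in Q}I(\xi_q;M_j)\le I(\xi;M_j)\le B_j.$$

The binary entropy of $x$ is at most $2\sqrt{x(1-x)}$. Applied to the posterior of $\xi_q$, this gives the standard bound $h^2(W_j^0,W_j^1)\le2I(\xi_q;M_j)$ (see [1]). The conditional mean of $h^2(W_j^0,W_j^1)$ is therefore at most $2B_j/(\nu+1)$.

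Exactly one slot of $p$ belongs to $\mathcal T_j$ in the reference input. The other $n_j-1$ slots of $\mathcal T_j$ lie in $k\ge(n_j-1)/2$ groups, each of which is another pair or an unmatched slot. These groups are passive independently, each with probability at least $\frac12$. So $\nu$ stochastically dominates a Binomial$(k,\frac12)$ variable, and

$$\mathrm E\frac1{\nu+1}\le\frac2{k+1}\le\frac4{n_j}.$$

Stream $j$ thus contributes at most $8r_j$. Summing over $j$ proves the lemma. □

### 7.4 Proof of Lemma 6

Put

$$b_i=\frac{\alpha_i}{1-\theta^2\alpha_i^2},\qquad L=\sum_ib_i\varepsilon_i,\qquad\gamma_i=b_i^2(1-\theta^2\alpha_i^2)\le\tfrac43\alpha_i^2.$$

The score of $(X,Z,M)$ is $L-\mathrm EL$. The score of $(M,Z)$ is its conditional expectation. So the Fisher information of $(M,Z)$ is

$$I(\theta)=\sum_i\gamma_i-\mathrm E\,\mathrm{var}(L\mid M,Z).\tag{13}$$

*Step 1: reveal the labels one at a time.* Let $L_i=\mathrm E(L\mid M,Z,X_1,\dots,X_i)$. This is a martingale with $L_K=L$, so

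$$\mathrm E\,\mathrm{var}(L\mid M,Z)=\sum_i\mathrm E(L_i-L_{i-1})^2.$$

Fix $i$ and condition on $\mathcal G_i=(M,Z_{-i},X_1,\dots,X_{i-1})$. Let $\pi_i$ be the conditional law of $X_i$, and put

$$\varphi(x)=\mathrm E\Big(\sum_{l>i}b_l\varepsilon_l\,\Big|\,\mathcal G_i,X_i=x\Big).$$

The sign $\varepsilon_i$ is independent of $\mathcal G_i$, $X_i$ and the other signs taken together. Therefore

$$L_i=\sum_{l<i}b_l\varepsilon_l+b_i\varepsilon_i+\varphi(X_i).$$

The first sum is determined by $\mathcal G_i$, and the function $\varphi$ does not depend on $Z_i$.

*Step 2: go around the cycle.* Suppose first that $\pi_i$ has full support. The value $Z_i=z$ arises in two ways, with conditional probabilities

$$p_z=\pi_i(z-1)\frac{1+\theta\alpha_i}2,\qquad q_z=\pi_i(z+1)\frac{1-\theta\alpha_i}2.$$

The two corresponding values of $L_i$ differ by $\delta_z=2b_i+\varphi(z-1)-\varphi(z+1)$. Whatever $\varphi$ is, $\sum_z\delta_z=6b_i$. By the Cauchy-Schwarz inequality,

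$$\mathrm E\big((L_i-L_{i-1})^2\mid\mathcal G_i\big)=\sum_z\frac{p_zq_z}{p_z+q_z}\delta_z^2\ge\frac{36b_i^2}{\sum_z(1/p_z+1/q_z)}=\gamma_iH_i,$$

where $H_i=9/\sum_x\pi_i(x)^{-1}$. If $\pi_i$ lacks full support, set $H_i=0$, and the lower bound is trivial. Now (13) gives

$$I(\theta)\le\sum_i\gamma_i\,\mathrm E(1-H_i).\tag{14}$$

*Step 3: compare with the sensitivity.* Let $\chi_i^2=\frac13\sum_x(3\pi_i(x)-1)^2$. If $3\pi_i(x)\ge\frac12$ for all $x$, then

$$1-H_i\le\frac1{H_i}-1=\frac13\sum_x\frac{(3\pi_i(x)-1)^2}{3\pi_i(x)}\le2\chi_i^2.$$

Otherwise one of the three numbers $3\pi_i(x)-1$ is below $-\frac12$. They sum to zero, so $\chi_i^2\ge\frac18$. In both cases $1-H_i\le8\chi_i^2$.

By convexity, $\mathrm E\chi_i^2$ can only increase if we also condition on all of $X_{-i}$. The posterior of $X_i$ is then proportional to $W_x(M)$, where $W_x=W(\cdot\mid x,X_{-i})$. Write $\overline W=\frac13\sum_xW_x$, and let $\omega$ range over its support. Then

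$$\mathrm E\chi_i^2\le\frac19\,\mathrm E\sum_{x<x'}\sum_\omega\frac{(W_x(\omega)-W_{x'}(\omega))^2}{\overline W(\omega)}\le\frac23\,\mathrm E\sum_{x<x'}h^2(W_x,W_{x'})\le2\eta_i.$$

The second inequality uses $(\sqrt{W_x}+\sqrt{W_{x'}})^2\le6\overline W$. Substituting into (14) gives $I(\theta)\le\frac{64}3\sum_i\alpha_i^2\eta_i$. □

### 7.5 Proof of Theorem 4

(i) Distinct affine functions differ in at least $J/2$ points, so (11) gives $\Lambda\le2n^2/(JB)$. Also $a/r_*^2\le2Jn^2/B^2\le2n^2/(JB)$, and $1\le n^2/(JB)$. The claim follows from Theorem 1.

(ii) Give each of $2n$ elements an independent pattern, chosen among the supports of all $2J$ affine functions. A pattern has probability $(1+\theta)/(2J)$ if it satisfies the expression and $(1-\theta)/(2J)$ otherwise. Complementary patterns have the same probability. So membership in any single stream is a fair bit for every $\theta$.

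Given the hashes, the samples reveal the pattern of an element only on those streams that would sample it. Put $q=m/n\le J^{-2}$. There are two or more such streams with probability at most $q+J^2q^2/2\le\frac32q$. In that case the element carries Fisher information at most $\frac43$, and otherwise it carries none. The total is at most $4m$.

Given $\theta$, the count $|\mathcal S'|$ has mean $n(1+\theta)$ and variance at most $n/2$. Clip the estimate to $[0,2n]$. By (1) and the triangle inequality, its root mean square error under the prior is at least

$$\frac n{\sqrt{44m}}-\sqrt{\frac n2}\ge\frac n{\sqrt{50m}}.$$

Each atom has expected size at most $\frac32t$, and by Chernoff's bound it exceeds $2t$ with probability at most $\exp(-t/18)$. Inputs that are not 1-close therefore contribute at most $8Jn^2\exp(-t/18)\le n^2/(300m)$ to the mean square error. Some 1-close input has mean square error at least $n^2/(60m)$. □

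## 8. REFERENCES

[1] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68(4):702–732, 2004.

[2] A. Chen, J. Cao, and T. Bu. A simple and efficient estimation method for stream expression cardinalities. In *VLDB*, 2007.

[3] E. Cohen. Estimation for monotone sampling: Competitiveness and customization. In *PODC*, 2014. arXiv:1212.0243.

[4] E. Cohen and H. Kaplan. Leveraging discarded samples for tighter estimation of multiple-set aggregates. In *SIGMETRICS*, 2009. arXiv:0903.0625.

[5] E. Cohen and H. Kaplan. Get the most out of your sample: Optimal unbiased estimators using partial information. In *PODS*, 2011. arXiv:1109.1325.

[6] R. Cohen, L. Katzir, and A. Yehezkel. A minimal variance estimator for the cardinality of big data set intersection. In *KDD*, 2017. arXiv:1606.00996.

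[7] A. Dasgupta, K. Lang, L. Rhodes, and J. Thaler. A framework for estimating stream expression cardinalities. In *ICDT*, 2016. arXiv:1510.01455.

[8] O. Ertl. SetSketch: Filling the gap between MinHash and HyperLogLog. *PVLDB*, 14(11), 2021. arXiv:2101.00314.

[9] P. Flajolet and G. N. Martin. Probabilistic counting algorithms for data base applications. *Journal of Computer and System Sciences*, 31(2):182–209, 1985.

[10] S. Ganguly, M. Garofalakis, and R. Rastogi. Tracking set-expression cardinalities over continuous update streams. *The VLDB Journal*, 13:354–369, 2004.

[11] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér-Rao bound. *Bernoulli*, 1:59–79, 1995.

[12] L.-A. Gottlieb, A. Kontorovich, and R. Krauthgamer. Efficient classification for metric data. *IEEE Transactions on Information Theory*, 60(9), 2014.

[13] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019. arXiv:1901.09100.

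[14] R. Pagh, M. Stöckel, and D. P. Woodruff. Is min-wise hashing optimal for summarizing set intersection? In *PODS*, 2014.

[15] S. Pettie and D. Wang. Information theoretic limits of cardinality estimation: Fisher meets Shannon. In *STOC*, 2021. arXiv:2007.08051.

[16] J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89:846–866, 1994.

[17] V. Sekar, M. K. Reiter, W. Willinger, H. Zhang, R. R. Kompella, and D. G. Andersen. cSamp: A system for network-wide flow monitoring. In *NSDI*, 2008.

[18] D. Ting. Towards optimal cardinality estimation of unions and intersections with sketches. In *KDD*, 2016.
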